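# How Far Does Risk Extrapolation Reach?

Claude

*Autonomous unpublished manuscript*

## Abstract

Risk Extrapolation (REx) equalizes risks across training domains, so that the risk should stay the same under stronger shifts. On Colored MNIST this is automatic, because the risk is an affine function of the color correlation. We ask what happens when each of $d$ patches is colored independently and the predictor is unrestricted. We prove that exactly $\lceil d/2\rceil+1$ domains are needed to recover the causal mechanism. For large $d$, we then determine the test domains to which equality of risks extends. Place the domains on a sphere and let each training domain inject an equal amount of incompressible fluid. The worst-case gap between test and training risk is exponentially small inside the resulting **droplet**, and bounded below away from it. We find the exact exponent, with an analogous result for a finite variance penalty. If the droplet crosses the equator, the risk of REx approaches that of the causal mechanism. If it stops short, the accuracy of REx under color reversal tends to zero.

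## 1 Introduction

Models are often deployed under a stronger version of a shift seen in training. Krueger et al. (2021) proposed **Risk Extrapolation (REx)** for this situation. A predictor with equal training risks has the same risk on every affine combination of the training distributions, so its "risk plane" is flat. Their main illustration is Colored MNIST (CMNIST), where every color correlation is an affine combination of the two training domains.

This relies on there being one color per image. If $d$ patches are colored independently, the risk is a polynomial of degree $d$ in the correlation. A stronger shift is then no longer an affine combination of two weaker ones. So we ask: *given the training domains, to which shift magnitudes does equality of risks extend?*

With $d+1$ domains, polynomial interpolation gives "all of them". With fewer, the answer depends on where the domains lie and on the boundedness of the loss. Our contributions are:

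1. The exact number of domains, and the exact amount of negative weight, that REx needs to recover the causal mechanism.
2. The exact exponential rate of the worst-case risk gap outside the training range, for any limiting arrangement of training domains.
3. A geometric criterion separating success from complete failure of REx.

| Work | Predictors | Training domains | Conclusion |
|---|---|---|---|
| Krueger et al., Thm. 1; Eastwood et al.; Wang et al. | linear | finitely many | recovery conditions |
| Krueger et al., Thm. 2 | unrestricted | all interventions | recovery |
| Rosenfeld et al. (2021) | unrestricted | finitely many | a near-optimal predictor fails far away |
| This work | unrestricted | finitely many, or an interval | matching success and failure regions |

*Table 1: Guarantees for methods that equalize risks.*

## 2 Background & Related work

### 2.1 Risk Extrapolation

Following Krueger et al., a predictor **satisfies REx** if it has the least risk among predictors whose training risks are exactly equal. **MM-REx** minimizes $\max_\lambda\sum_e\lambda_e\mathcal R_e$, where $\sum_e\lambda_e=1$ and $\lambda_e\ge\lambda_{\min}$; we take $\lambda_{\min}\le0$. **V-REx** minimizes the mean training risk plus $\beta$ times the variance of the training risks. (They use the sum in place of the mean, which rescales $\beta$.) All our risks are population risks.

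### 2.2 Colored MNIST with $d$ patches

We extend the two-bit abstraction (Kamath et al., 2021) of CMNIST (Arjovsky et al., 2019). The shape $S$ is uniform on $\{\pm1\}$, and the label $Y\in\{\pm1\}$ equals $S$ with probability $3/4$. The colors are $C_i=YZ_i$ for $i=1,\dots,d$. In **domain** $\rho$, the $Z_i$ are i.i.d. signs of mean $\rho$, independent of $(S,Y)$. The original task has $d=1$, training domains $0.6$ and $0.8$, and test domain $-0.8$.

A predictor is any function $f(S,C)\in[-1,1]$, with risk $\mathcal R_\rho(f)=\mathbb E_\rho(f-Y)^2$. The **causal mechanism** $f_Y=S/2$ has risk $\mathcal R^*=3/4$ in every domain. The number $W$ of indices with $Z_i=-1$ has law $B_\rho=\mathrm{Bin}(d,\frac{1-\rho}2)$, and

$$\mathcal R_\rho(f)=\langle B_\rho,L_f\rangle,\qquad L_f(w)=\mathbb E[(f-Y)^2\mid W=w]\in[0,4].\tag{1}$$

The **loss profile** $L_f$ does not depend on $\rho$.

### 2.3 Guarantees for invariant risks

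Krueger et al. prove causal recovery for linear predictors, and for unrestricted predictors when every intervention is a training domain. Eastwood et al. (2022) and Wang et al. (2024) give further identification conditions in the linear case. The nonparametric guarantees of Gu et al. (2024) use invariance of conditional means, a different requirement.

The closest result is that of Rosenfeld et al. (2021). In a Gaussian model, they construct a nonlinear predictor that nearly optimizes IRM and related objectives but fails on sufficiently distant test domains. They do not locate the boundary between success and failure. Rosenfeld et al. (2022) study regret when test domains are assumed to be affine combinations of training domains.

### 2.4 Extrapolation and potential theory

Complex analysis is an established tool for stable extrapolation (Demanet & Townsend, 2019) and for inverting coordinatewise noise (Polyanskiy et al., 2017). We use the classical methods of weighted potential theory: extremal subharmonic functions, discretization of measures, and Hermite's interpolation formula (Saff & Totik, 1997). The link between such extremal functions and Hele-Shaw flow is known (Ross & Witt Nyström, 2015; Gustafsson & Roos, 2018). Our contribution is to show that this geometry governs REx, with matching bounds in both directions.

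## 3 The Reach of Risk Extrapolation

This section gives statements and sketches. Full proofs are in the appendices.

### 3.1 Exact recovery

**Theorem 1.** *Let $\rho_1,\dots,\rho_m\in(0,1)$ be distinct training domains, and let $n=\lceil d/2\rceil$.*

*(a) If $m\ge n+1$, then $f_Y$ is the unique predictor that satisfies REx.*

*(b) If $m\le n$, then $f_Y$ does not satisfy REx.*

*(c) If $m=n+1$, then $f_Y$ minimizes MM-REx if and only if $\lambda_{\min}\le\min_e\lambda^*_e$, where*

$$\lambda_e^*\propto\frac1{\rho_e\prod_{j\ne e}(\rho_j^2-\rho_e^2)},\qquad\sum_e\lambda_e^*=1.$$

**Proof Sketch.** By the residue theorem, the weights $\lambda^*$ average over *imaginary* correlations. This average is symmetric under color reversal, and a Fourier expansion shows that it has no negative probabilities. It is therefore a true distribution in which color is useless. With fewer domains, the training risks can all be lowered by the same amount.

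**Remark.** For the original CMNIST, $\lambda^*=(4,-3)$, so the condition is $\lambda_{\min}\le-3$. If each patch has its own correlation in each domain, the proof of (b) shows that REx fails for almost every choice of at most $2^{d-1}$ domains.

### 3.2 The extrapolation region

We treat exact and approximate equality together. Fix $\gamma\ge0$ and a **training range** $A\subset(-1,1)$, a finite union of closed intervals of positive length. For each $d$, let $\mathcal E_d\subset A$ be finite, possibly empty. Call $f$ **balanced at level** $\bar{\mathcal R}\in[0,4]$ if

$$\mathcal R_\rho(f)=\bar{\mathcal R}\ \text{ on }\mathcal E_d,\qquad|\mathcal R_\rho(f)-\bar{\mathcal R}|\le4e^{-\gamma d}\ \text{ on }A.$$

For $\gamma=0$ the second condition is vacuous. The **risk gap** $\Gamma_d(\rho)$ is the supremum of $|\mathcal R_\rho(f)-\bar{\mathcal R}|$ over all balanced pairs $(f,\bar{\mathcal R})$.

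Put $t_\rho=\frac{1-\rho}{1+\rho}$, $T=\{t_\rho:\rho\in A\}$ and $\varphi(t)=\log(1+|t|)$. We assume that

$$\mu_d=\frac1d\sum_{\rho\in\mathcal E_d}\delta_{t_\rho}$$

converges weakly to a measure $\mu$ of mass $\kappa<1$. So there are about $\kappa d$ training domains. A subharmonic function $g\not\equiv-\infty$ on $\mathbb C$ is **admissible** if

$$\text{(i) } g\le\varphi,\qquad\text{(ii) } g\le\varphi-\gamma\text{ on }T,\qquad\text{(iii) }\Delta g\ge2\pi\mu.$$

There is a largest admissible function $G$ (Lemma 2). Set $u=\varphi-G$. The **depth** of domain $\rho$ is $D(\rho)=u(t_\rho)$, and $\rho$ is **wet** if $D(\rho)>0$.

**The droplet.** Write $t=\zeta^2$ and regard $\zeta$ as a stereographic coordinate on the unit sphere. Domain $\rho$ becomes the two points $(\pm\sqrt{1-\rho^2},0,\rho)$, and $\Delta\varphi$ becomes surface area. For $\gamma=0$, the definition of $u$ is the obstacle problem of Hele-Shaw flow. Each training point injects fluid of area $2\pi/d$, and $\{u>0\}$ is the region that the fluid fills.

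**Theorem 2.** *Let $\rho\in(-1,1)$.*

*(a) $\limsup_d\frac1d\log\Gamma_d(\rho)\le-D(\rho)$.*

*(b) If $\rho\notin A$, then $\lim_d\frac1d\log\Gamma_d(\rho)=-D(\rho)$.*

*(c) If $\rho\notin A$ and $D$ vanishes near $\rho$, then $\liminf_d\Gamma_d(\rho)\ge1/8$.*

**Proof Sketch.** Up to a factor $d+1$, bounded loss profiles are the same as polynomials bounded by $e^{d\varphi}$. Equal risks prescribe zeros, which gives (a). Sampling the remaining zeros from $\Delta G-2\pi\mu$ gives (b). For (c), a reflection argument shows that the whole circle of latitude through a dry domain is dry. Interpolation along such circles lets us change the loss there freely, with an exponentially small correction restoring equality.

**Remark.** Part (a) uses only Eqn. 1. It therefore holds for any task and any bounded loss, provided the domain only sets the rate at which $d$ components are independently corrupted. Pixel noise, token masking and missing features are examples. Taking $\mu=\mu_d$ gives $\Gamma_d(\rho)\le4e^{-dD(\rho)}$ at finite $d$.

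### 3.3 What REx learns

Theorem 2 concerns the worst balanced predictor. We now turn to the predictor that is actually selected. Let $A=[a,b]\subset(0,1)$, and let $f_d$ be either of the following:

1. A predictor that satisfies REx on a nonempty $\mathcal E_d$. Here we set $\gamma=0$.
2. A minimizer of V-REx with $\beta=e^{2\gamma d}$ and training domains uniformly distributed on $A$. Here we set $\mathcal E_d=\emptyset$.

The **reach** is $\rho_*=\inf\{\rho:D(\rho)>0\}$, with $\rho_*=1$ if no domain is wet.

**Theorem 3.** *In both settings, the following limits hold exponentially fast in $d$.*

*(a) If $\rho_*<0$, then $0$ is wet. The mean training risk of $f_d$, and its risk in each wet domain, tend to $\mathcal R^*$. Moreover, $\mathbb E_\rho(f_d-f_Y)^2\to0$ whenever $\rho$ and $-\rho$ are both wet.*

*(b) If $\rho_*>0$, then uniformly over training domains $\rho$, both the risk $\mathcal R_\rho(f_d)$ and the reversed-color accuracy $\mathbb P_{-\rho}(Yf_d\ge0)$ tend to $0$.*

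**Proof Sketch.** No predictor beats $f_Y$ in domain $0$. If that domain is wet, the training risk cannot be much lower than $\mathcal R^*$ either. If $\rho_*>0$, we take a majority vote of the colors and adjust its confidence, using a fixed-point argument, until its risks are balanced.

## 4 Examples

Write $\mathrm{kl}(x\|y)$ for the relative entropy between Bernoulli laws.

### 4.1 Few domains

If $|\mathcal E_d|=o(d)$ and $\gamma=0$, then $G=\varphi$ and nothing is wet. By Theorem 3(b), REx fails completely, even though it equalizes risks exactly.

### 4.2 Many similar domains

**Proposition 1.** *Let $\gamma=0$ and $\mu=\kappa\delta_{t_{\rho_0}}$, where $\rho_0=\cos\theta_0\in(0,1)$ and $0<\kappa<1-\rho_0$. Put $\alpha=\arccos(1-\kappa)$. For $\theta\in(0,\pi)$,*

$$D(\cos\theta)=\begin{cases}\mathrm{kl}\big(\tfrac\kappa2\,\big\|\,\sin^2\tfrac{\theta-\theta_0}2\big)&\text{if }|\theta-\theta_0|<\alpha,\\0&\text{otherwise.}\end{cases}$$

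The droplet is a pair of spherical caps, as in the point-charge problem of Brauchart et al. (2018). For small $\kappa$ we have $\alpha\approx\sqrt{2\kappa}$, so extrapolating twice as far takes four times as many domains. For $\rho_0=0.6$, the droplet crosses the equator at $0.2d$ domains, well before exact recovery at $0.5d$.

### 4.3 The size of the penalty

**Proposition 2.** *In the V-REx setting, $\rho_*>0$ if $e^{2\gamma}<1/(1-a^2)$, and $\rho_*<0$ if $e^\gamma>(\sqrt b+\sqrt a)/(\sqrt b-\sqrt a)$.*

So both cases of Theorem 3 occur. On the CMNIST range $[0.6,0.8]$, V-REx fails for large $d$ even with a continuum of domains and $\beta=1.5^d$.

## 5 Conclusion

Equal risks do extend beyond the training range for unrestricted predictors, and an obstacle problem determines how far. When a shift acts on many components independently, extrapolating a fixed distance takes linearly many domains, and V-REx needs an exponentially large penalty. Our results do not cover the boundary case $\rho_*=0$, unbounded losses, or V-REx with both the number of domains and the penalty limited.

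## References

- Arjovsky, Bottou, Gulrajani, Lopez-Paz (2019). Invariant risk minimization. arXiv:1907.02893.
- Brauchart, Dragnev, Saff, Womersley (2018). Logarithmic and Riesz equilibrium for multiple sources on the sphere: the exceptional case. In *Contemporary Computational Mathematics*.
- Demanet, Townsend (2019). Stable extrapolation of analytic functions. *Found. Comput. Math.*
- Eastwood et al. (2022). Probable domain generalization via quantile risk minimization. arXiv:2207.09944.
- Gu, Fang, Bühlmann, Fan (2024). Causality pursuit from heterogeneous environments via neural adversarial invariance learning. arXiv:2405.04715.
- Gustafsson, Roos (2018). Partial balayage on Riemannian manifolds. *J. Math. Pures Appl.*
- Hörmander (1983). *The Analysis of Linear Partial Differential Operators I.*
- Kamath, Tangella, Sutherland, Srebro (2021). Does invariant risk minimization capture invariance? arXiv:2101.01134.
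- Krueger et al. (2021). Out-of-distribution generalization via risk extrapolation. arXiv:2003.00688.
- Polyanskiy, Suresh, Wu (2017). Sample complexity of population recovery. *COLT.*
- Ransford (1995). *Potential Theory in the Complex Plane.*
- Rosenfeld, Ravikumar, Risteski (2021). The risks of invariant risk minimization. arXiv:2010.05761.
- Rosenfeld, Ravikumar, Risteski (2022). An online learning approach to interpolation and extrapolation in domain generalization. arXiv:2102.13128.
- Ross, Witt Nyström (2015). The Hele-Shaw flow and moduli of holomorphic discs. *Compos. Math.*
- Saff, Totik (1997). *Logarithmic Potentials with External Fields.*
- Wang, Hu, Bühlmann, Guo (2024). Causal invariance learning via efficient optimization of a nonconvex objective. arXiv:2412.11850.

# Appendices

## A Appendix Overview

Appendix B proves Theorem 1. Appendix C develops the tools for Theorems 2 and 3, which are proved in Appendix D. Appendix E treats the examples.

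We use five standard facts about subharmonic functions (Ransford, 1995, Chapters 2–3; Hörmander, 1983, Theorem 4.1.9). "Nearly everywhere" means outside a polar set.

- **(P1)** The supremum of a family that is locally uniformly bounded above has a subharmonic upper regularization, which equals it nearly everywhere.
- **(P2)** A sequence that is locally uniformly bounded above either tends to $-\infty$ locally uniformly, or has a subsequence converging in $L^1_{\rm loc}$ to a subharmonic $g$. Along that subsequence, $\limsup g_d\le g$ everywhere, with equality nearly everywhere.
- **(P3)** A continuous upper bound that holds nearly everywhere on $\mathbb C$, or on a segment of positive length, holds everywhere on that set.
- **(P4)** Let $g$ be subharmonic on $\mathbb C$ and $h$ on an open set $H$, with $\limsup h\le g$ at every point of $\partial H$. Replacing $g$ by $\max(g,h)$ on $H$ gives a subharmonic function.
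- **(P5)** If $g\le\varphi$ is subharmonic and $g\not\equiv-\infty$, then $\tau=\Delta g/2\pi$ has mass at most $1$, and $g(t)-\int\log\frac{|t-s|}{1+|s|}\,d\tau(s)$ is constant.

## B Proof of Theorem 1

**(a)** Use any $n+1$ of the domains. For a polynomial $F$ of degree at most $2n$, closing the contour in the upper half-plane gives

$$I(F):=\int_{\mathbb R}\frac{F(-is)\,ds}{\prod_e(\rho_e^2+s^2)}=\pi\sum_e\frac{F(\rho_e)}{\rho_e\prod_{j\ne e}(\rho_j^2-\rho_e^2)}.$$

Since $I(1)>0$, the weights $\lambda^*$ are well defined, and $\sum_e\lambda_e^*F(\rho_e)=I(F)/I(1)$.

Let $Q(z)=\sum_e\lambda_e^*\,\mathbb P_{\rho_e}(Z=z)$. If $z$ has $w$ negative entries, take $F(\rho)=(1+\rho)^{d-w}(1-\rho)^w$ and substitute $s=\tan\theta$:

$$2^dI(1)\,Q(z)=\int_{-\pi/2}^{\pi/2}\frac{e^{-i(d-2w)\theta}\cos^{2n-d}\theta}{\prod_e\big(1-(1-\rho_e^2)\cos^2\theta\big)}\,d\theta.$$

Expand the reciprocal of the denominator in powers of $\cos^2\theta$. The series converges uniformly and all its coefficients are positive. With $l=d-2w$, the resulting terms are

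$$\int_{-\pi/2}^{\pi/2}e^{-il\theta}\cos^k\theta\,d\theta=\pi2^{-k}\binom k{(k+l)/2},\qquad k\equiv l\pmod 2.$$

Each is nonnegative and even in $l$, and is positive for $k\ge|l|$. Hence $Q$ is a strictly positive probability distribution with $Q(z)=Q(-z)$.

When $Z\sim Q$, the colors $C=YZ$ are therefore independent of $(S,Y)$, so

$$\sum_e\lambda_e^*\mathcal R_{\rho_e}(f)=\mathcal R^*+\mathbb E_Q(f-f_Y)^2.\tag{2}$$

If $f$ has equal risks, the left side is their common value. It exceeds $\mathcal R^*$ unless $f=f_Y$.

**(b)** For small $h\in\mathbb R^n$, let $f^h=f_Y+\sum_{j=1}^nh_jC_1C_2\cdots C_{2j-1}$. At $h=0$,

$$\partial_{h_j}\mathcal R_\rho(f^h)=2\,\mathbb E[(f_Y-Y)Y]\,\rho^{2j-1}=-\tfrac32\rho^{2j-1}.$$

The Vandermonde-type matrix $(\rho_e^{2j-1})$ has rank $m$ when $m\le n$. So $h\mapsto(\mathcal R_{\rho_e}(f^h))_e$ is a submersion at $0$. It attains $(\mathcal R^*-\varepsilon,\dots,\mathcal R^*-\varepsilon)$ for small $\varepsilon>0$.

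For the remark after the theorem, use all $2^{d-1}$ products of an odd number of colors. Their derivatives are multiples of distinct monomials in the patch correlations. The rank is then $m$ for almost every choice of $m\le2^{d-1}$ domains.

**(c)** If $\lambda^*$ is feasible, Eqn. 2 bounds the MM-REx objective from below, and $f_Y$ attains $\mathcal R^*$.

Suppose $\lambda^*$ is infeasible. The map $\lambda\mapsto(\sum_e\lambda_e\rho_e^{2j-1})_{j\le n}$ has rank $n$. Its kernel is spanned by $\lambda^*$, because $I$ vanishes on odd polynomials. The image of the feasible set is thus a compact convex set that misses $0$. A separating vector $h$ makes the derivative of every feasible combination of risks uniformly negative. All these combinations equal $\mathcal R^*$ at $f_Y$, so $f_Y$ is not a minimizer. ∎

## C Loss profiles and polynomials

For $L\in\mathbb C^{d+1}$, put $p_L(t)=\sum_w\binom dwL(w)t^w$. Then

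$$\langle B_\rho,L\rangle=\frac{p_L(t_\rho)}{(1+t_\rho)^d}.$$

Let $\|p\|=\sup_{t\in\mathbb C}|p(t)|/(1+|t|)^d$.

**Lemma 1.** *(a) $\|p_L\|\le\|L\|_\infty\le(d+1)\|p_L\|$.*

*(b) Every real $L$ with $\|L-\frac54\|_\infty\le\frac18$ is the loss profile of a predictor.*

*Proof.* (a) The first bound is the triangle inequality. Cauchy's estimate on $|t|=t_\rho$ gives $|L(w)|B_\rho(w)\le\|p_L\|$, and by continuity this holds for all $\rho\in[-1,1]$. For $\rho=1-2w/d$, the point $w$ is a mode of $B_\rho$, so $B_\rho(w)\ge1/(d+1)$.

(b) The colors determine $w=\min(W,d-W)$. Let $f=\xi_w\,\mathrm{sgn}(\sum_iC_i)+\eta_w$. Since $Y$ is uniform and independent of $W$,

$$L_f(w)=(1-\xi_w)^2+\eta_w^2,\qquad L_f(d-w)=(1+\xi_w)^2+\eta_w^2,$$

where we require $\xi_{d/2}=0$ if $d$ is even. Choose

$$\xi_w=\frac{L(d-w)-L(w)}4,\qquad\eta_w^2=\frac{L(w)+L(d-w)}2-1-\xi_w^2.$$

Then $|\xi_w|\le1/16$ and $0<\eta_w^2\le3/8$, so $|f|\le1$. ∎

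**Lemma 2.** *There is a largest admissible function $G$. The function $u=\varphi-G$ is finite off $T$ and satisfies $u(t)\le u(|t|)$. If $T\subset(0,1)$ and $u(1)=0$, then $u(t)=0$ for all $|t|\ge1$.*

*Proof.* Let $U(t)=\int\log|t-s|\,d\mu(s)$. Then $U$ minus a large constant is admissible, and it is finite off $T$. Every admissible function has the form $U+h$ with $h$ subharmonic. By (i) and the maximum principle on large discs, these $h$ are locally uniformly bounded above. Let $h^*$ be the regularization of their supremum. By (P1) and (P3), $G=U+h^*$ is admissible.

Given $t\notin[0,\infty)$, let $\sigma$ be the reflection that exchanges $t$ and $|t|$. Its axis passes through $0$. Let $H$ be the open half-plane on the side of $t$; its closure misses $T$. By (P4), replacing $G$ by $\max(G,G\circ\sigma)$ on $H$ gives a subharmonic function. It is admissible, because $\varphi$ is radial and nothing has changed near $T$. Maximality gives $G(t)\ge G(|t|)$.

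Finally, if $u(1)=0$, then $G=\varphi$ on the unit circle. Apply (P4) with $h=\varphi$ and $H=\{|t|>1\}$, and use maximality again. ∎

**Lemma 3.** *There is a null set $\mathcal N\subset(0,\infty)$ with the following property. Fix a positive $t_0\notin T$ and finitely many positive radii outside $\mathcal N\cup T$. For large $d$, there are polynomials $\omega_d$ of degree at most $d$ that vanish at $t_\rho$ for all $\rho\in\mathcal E_d$, such that $u_d=\varphi-\frac1d\log|\omega_d|$ satisfies:*

1. *$\inf_{\mathbb C}u_d\ge-o(1)$ and $\inf_Tu_d\ge\gamma-o(1)$;*
2. *$u_d\to u$ at $t_0$, and uniformly on the circles about $0$ with the given radii.*

*Proof.* Define

$$K(t,s)=\log\frac{(1+|t|)(1+|s|)}{|t-s|}\in[0,\infty].$$

This kernel extends to the Riemann sphere $\hat{\mathbb C}$, and each truncation $K_M=\min(K,M)$ is continuous on $\hat{\mathbb C}^2$. By (P5),

$$u=c_0+\int K(\cdot,s)\,d\tau(s)$$

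for a constant $c_0$ and a probability measure $\tau\ge\mu$, with any missing mass placed at $\infty$. The right side is also nonnegative at $t=\infty$, because the mean of $K(\cdot,s)$ over $|t|=r$ is at most $K(\infty,s)+\log(1+1/r)$.

Write $\tau=\mu+(1-\kappa)\nu$, and draw $s_1,s_2,\dots$ i.i.d. from $\nu$. Let

$$\tau_d=\mu_d+\frac1d\sum_{j\le d-|\mathcal E_d|}\delta_{s_j},\qquad\omega_d(t)=e^{-c_0d}\prod_s\frac{t-s}{1+|s|}.$$

The product runs over the $d$ atoms of $\tau_d$, with multiplicity, and an atom at $\infty$ contributes the factor $1$. Then $u_d=c_0+\int K(\cdot,s)\,d\tau_d(s)$. We show that both claims hold almost surely.

Almost surely $\tau_d\to\tau$ weakly, so $\int K_M\,d\tau_d\to\int K_M\,d\tau$ uniformly for each $M$. As $M\to\infty$, the continuous functions $c_0+\int K_M\,d\tau$ increase to $u$. Their minima over any compact set therefore converge to the minimum of $u$ there. Taking the sets $\hat{\mathbb C}$ and $T$, and using $K\ge K_M$, proves claim 1.

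The function $K(t_0,\cdot)$ is continuous on $T$, and it is $\nu$-integrable because $u(t_0)<\infty$. The law of large numbers gives convergence at $t_0$.

On $|t|=r$ we have $K(t,s)\le k_r(s):=K(r,|s|)$. By Fubini's theorem, $k_r$ is $\nu$-integrable for all $r$ outside a null set $\mathcal N$. It is bounded on $T$ if $r\notin T$. Uniformly on the circle, the truncation error is at most $\int(k_r-M)^+\,d(\tau_d+\tau)$. By the law of large numbers, this vanishes as $d\to\infty$ and then $M\to\infty$. ∎

The next lemma says that the loss can be chosen freely on dry latitudes. Let $\mathbf e_w$ be the $w$-th coordinate vector.

**Lemma 4.** *Let $J\subset[-1,1)$ be a compact interval disjoint from $A$, with $D=0$ on a neighborhood of $J$ intersected with $(-1,1)$. There is $c>0$ such that, for large $d$ and every $w$ with $1-2w/d\in J$, some real vector $M_w$ satisfies*

$$\|M_w\|_\infty\le e^{-cd},\qquad\langle B_\rho,\mathbf e_w-M_w\rangle=0\ \text{ on }\mathcal E_d,\qquad|\langle B_\rho,\mathbf e_w-M_w\rangle|\le e^{-(\gamma+c)d}\ \text{ on }A.$$

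*Proof.* Enlarge $J$ slightly and let $\mathbb A=\{r_1<|t|<r_2\}$ be the corresponding annulus, with $r_2=\infty$ if $-1\in J$. Choose the finite radii outside $\mathcal N$, so that $\overline{\mathbb A}$ misses $T$ and $u$ vanishes at these radii. By Lemma 2, $u=0$ on $\partial\mathbb A$. Take $\omega_d$ from Lemma 3.

Let $p(t)=\binom dwt^w$. If $|t|=t_\rho$, then $|p(t)|/(1+|t|)^d=B_\rho(w)$. By Hoeffding's inequality, there is $c>0$, independent of $w$ and $d$, such that

$$|p(t)|\le e^{-2cd}(1+|t|)^d\qquad\text{for }t\notin\mathbb A.$$

For $t\notin\partial\mathbb A$, define

$$\Phi(t)=\frac1{2\pi i}\oint_{\partial\mathbb A}\frac{p(s)\,ds}{\omega_d(s)(s-t)},\qquad q=\mathbf 1_{\mathbb A}\,p-\omega_d\Phi.$$

By Cauchy's formula,

$$q(t)=\mathbf 1_{\{r_2=\infty\}}\,p(t)+\frac1{2\pi i}\oint_{\partial\mathbb A}\frac{p(s)}{\omega_d(s)}\cdot\frac{\omega_d(s)-\omega_d(t)}{s-t}\,ds,$$

so $q$ is a polynomial of degree at most $d$.

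On $\partial\mathbb A$, Lemma 3 gives $|p/\omega_d|\le e^{-2cd+o(d)}$. Hence $|\Phi|\le e^{-2cd+o(d)}$ at distance at least $1/d$ from $\partial\mathbb A$. At such points,

$$|p-q|=|\mathbf 1_{\mathbb A^c}\,p+\omega_d\Phi|\le e^{-2cd+o(d)}(1+|t|)^d.$$

The maximum principle extends this bound to the remaining thin rings, at the cost of a factor $(1+2/d)^d\le e^2$.

On $T$ we have $q=-\omega_d\Phi$. So $q$ vanishes at $t_\rho$ for $\rho\in\mathcal E_d$, and $|q|\le e^{-(\gamma+2c)d+o(d)}(1+t)^d$ on $T$. Write $p-q=p_L$ and take $M_w=\mathrm{Re}\,L$. Lemma 1(a) completes the proof. ∎

## D Proofs of Theorems 2 and 3

Let $\Lambda_d(\rho)$ be the maximum of $|\langle B_\rho,N\rangle|$ over real vectors $N$ such that

$$\|N\|_\infty\le1,\qquad\langle B_{\rho'},N\rangle=0\ \text{ for }\rho'\in\mathcal E_d,\qquad|\langle B_{\rho'},N\rangle|\le e^{-\gamma d}\ \text{ for }\rho'\in A.\tag{3}$$

A balanced $f$ gives such a vector, $N=(L_f-\bar{\mathcal R})/4$. Conversely, by Lemma 1(b), $\frac54+\frac N8$ is the profile of a balanced predictor. Thus

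$$\Lambda_d/8\le\Gamma_d\le4\Lambda_d.$$

### D.1 Proof of Theorem 2

**(a)** Let $N_d$ attain $\Lambda_d(\rho)$, discarding any $d$ for which this is zero. Put $g_d=\frac1d\log|p_{N_d}|$. By Lemma 1(a) and Eqn. 3, $g_d$ satisfies (i) and (ii), and $\Delta g_d\ge2\pi\mu_d$. This already gives the finite-$d$ bound stated after the theorem.

Pass to a subsequence that attains $\limsup g_d(t_\rho)$, and apply (P2). If $g_d\to-\infty$, we are done. Otherwise, a further subsequence has a limit $g$. This limit satisfies (iii), and it satisfies (i) and (ii) nearly everywhere. By (P3) it is admissible. Hence

$$\limsup g_d(t_\rho)\le g(t_\rho)\le G(t_\rho).$$

Subtracting $\varphi(t_\rho)$ proves the claim.

**(b)** Apply Lemma 3 with $t_0=t_\rho$, and multiply $\omega_d$ by a unimodular constant so that $\omega_d(t_\rho)>0$. Write $\omega_d=p_L$. By Lemma 1(a) and claim 1 of Lemma 3, $N=e^{-\delta_dd}\,\mathrm{Re}\,L$ satisfies Eqn. 3 for a suitable sequence $\delta_d\to0$. By claim 2, $\langle B_\rho,N\rangle=e^{-dD(\rho)+o(d)}$.

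**(c)** Apply Lemma 4 to a small interval $J$ centered at $\rho$, and let

$$N=\sum_{w:\,1-2w/d\in J}(\mathbf e_w-M_w).$$

After division by $1+o(1)$, this vector satisfies Eqn. 3. By the law of large numbers, $\langle B_\rho,N\rangle\to1$. So $\Lambda_d(\rho)\to1$. ∎

### D.2 Proof of Theorem 3

For V-REx we use the following inequality, which follows by expanding in Legendre polynomials. If $F$ has degree at most $d$ and $\rho$ is uniform on $A$, then

$$\max_A|F-\mathbb EF|\le(d+1)\sqrt{\mathrm{Var}\,F}.\tag{4}$$

**(a)** Since $\rho_*<0$, we have $u(t)>0$ for some $t>1$. Lemma 2 gives $D(0)=u(1)>0$.

Let $\bar{\mathcal R}$ be the mean training risk of $f_d$. Comparison with $f_Y$ gives $\bar{\mathcal R}\le\mathcal R^*$. For V-REx, it also bounds the variance of the risks by $1/\beta$. In both settings, $(L_f-\bar{\mathcal R})/(4(d+1))$ with $f=f_d$ therefore satisfies Eqn. 3. By the proof of Theorem 2(a), $\mathcal R_\rho(f_d)-\bar{\mathcal R}$ is exponentially small at each wet $\rho$.

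In the equal mixture of domains $\rho$ and $-\rho$, the colors are independent of $(S,Y)$. Hence

$$\frac{\mathcal R_\rho(f_d)+\mathcal R_{-\rho}(f_d)}2-\bar{\mathcal R}=(\mathcal R^*-\bar{\mathcal R})+\tfrac12\mathbb E_\rho(f_d-f_Y)^2+\tfrac12\mathbb E_{-\rho}(f_d-f_Y)^2.$$

All three terms on the right are nonnegative. If $\pm\rho$ are wet, each is exponentially small. Taking $\rho=0$ shows that $\bar{\mathcal R}\to\mathcal R^*$, and the remaining claims follow.

**(b)** Apply Lemma 4 with $J=[-1,0]$, and put $\varepsilon=e^{-cd/2}$. For $y=(y_w)_{w\ge d/2}$ with all $|y_w|\le5$, define

$$E^y=\sum_{w\ge d/2}y_wM_w,\qquad L^y=\varepsilon+\sum_{w\ge d/2}y_w\mathbf e_w-E^y.$$

For large $d$ we have $\|E^y\|_\infty\le\varepsilon$, so $L^y(w)\in[0,2\varepsilon]$ for $w<d/2$. Let

$$V_w(y)=\big(2-\sqrt{L^y(d-w)}\big)^2\quad\text{for }w>d/2,$$

and let $V_{d/2}=1$ if $d$ is even. The continuous map

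$$y\mapsto\big(V_w(y)-\varepsilon+E^y(w)\big)_{w\ge d/2}$$

sends the cube into itself. By Brouwer's theorem it has a fixed point, where $L^y(w)=V_w(y)$ for all $w\ge d/2$. At this point, $L^y$ is the loss profile of

$$f=\big(1-\sqrt{L^y(w)}\big)\,\mathrm{sgn}\Big(\sum_iC_i\Big),\qquad w=\min(W,d-W).$$

By Lemma 4, the risk of $f$ equals $\varepsilon$ on $\mathcal E_d$, and is within $5(d+1)e^{-(\gamma+c)d}$ of $\varepsilon$ on $A$. In the first setting, $f_d$ thus has all training risks at most $\varepsilon$. In the second, its V-REx objective is $O(\varepsilon)$, and Eqn. 4 makes all its training risks exponentially small.

Finally, $\mathbb P_{-\rho}(s,y,c)\le3\,\mathbb P_\rho(s,-y,c)$ for every outcome $(s,y,c)$ of $(S,Y,C)$. The loss is at least $1$ whenever $Yf_d\le0$. Therefore

$$\mathbb P_{-\rho}(Yf_d\ge0)\le3\,\mathbb P_\rho(Yf_d\le0)\le3\mathcal R_\rho(f_d).\qquad∎$$

## E Proofs for the examples

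**Proof of Proposition 1.** On the sphere, let $\Omega$ be the union of the caps of angular radius $\alpha$ about the two points representing $\rho_0$. Since $\alpha<\theta_0<\pi/2$, the closed caps are disjoint and miss the poles. At angular distance $\psi<\alpha$ from a center, put $\tilde u=\mathrm{kl}(\frac\kappa2\|\sin^2\frac\psi2)$. Put $\tilde u=0$ outside $\Omega$. Since $\sin^2\frac\alpha2=\frac\kappa2$, this function is $C^1$ across $\partial\Omega$.

On a cap, with $\delta$ the unit mass at its center, the spherical Laplacian satisfies

$$\Delta\big(-\log\sin^2\tfrac\psi2\big)=1-4\pi\delta,\qquad\Delta\big(-\log\cos^2\tfrac\psi2\big)=1.$$

So $\Delta\tilde u=1-2\pi\kappa\delta$ there. The function $\tilde u$ is invariant under $\zeta\mapsto-\zeta$, so it descends to the $t$-plane. There, $\tilde g=\varphi-\tilde u$ is admissible, and $\Delta\tilde g=2\pi\mu$ on the image of $\Omega$.

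On that image, $G-\tilde g$ extends to a subharmonic function with boundary values at most $0$. Outside it, $G\le\varphi=\tilde g$. The maximum principle and maximality of $G$ give $G=\tilde g$. ∎

**Proof of Proposition 2.** For $x\in(0,1)$, let

$$g_x(t)=x\log|t|-x\log x-(1-x)\log(1-x).$$

This function is subharmonic, and $\varphi-g_x=\mathrm{kl}(x\|\frac{1-\rho}2)$ on $|t|=t_\rho$. The first hypothesis says that $\mathrm{kl}(\frac12\|\frac{1-a}2)>\gamma$. By continuity and monotonicity of $\mathrm{kl}$, there is $\delta>0$ such that $g_x$ is admissible for every $x>\frac12-\delta$. For these $x$ we get $D(1-2x)=0$, so $\rho_*\ge2\delta$.

For the second claim, let $\rho<a$ and $v=(a+b-2\rho)/(b-a)$. Chebyshev's bound on the growth of polynomials gives

$$\Gamma_d(\rho)\le4e^{-\gamma d}\big(v+\sqrt{v^2-1}\big)^d.$$

At $\rho=0$, the base equals $(\sqrt b+\sqrt a)/(\sqrt b-\sqrt a)$, which is less than $e^\gamma$. By continuity, the bound is exponentially small for some $\rho<0$. Theorem 2(b) shows that this $\rho$ is wet. ∎
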